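# Large Batches Smooth the Invariant Distribution of Stochastic Gradient Descent on a Finite Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a constant stepsize, minibatch stochastic gradient descent on a finite dataset of strongly convex losses is a Markov chain generated by finitely many contractions. Its invariant distribution can fail to have a density for every batch size. We show that this is exceptional in dimension $d\ge2$. Under an explicit rank condition on the gradients and Hessians at the minimizer, and with the stepsize held fixed, a density exists for all large batch sizes and the chain has a spectral gap on $L^2$. The rescaled density admits an Edgeworth expansion of every order in total variation, although the noise is discrete. In regularized logistic regression, the condition holds for almost every dataset with at least $2d$ points. For nondegenerate quadratic losses with rational Hessians and stepsize, we further show that the number of derivatives of the density tends to infinity with the batch size.

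## 1. Introduction

Many learning algorithms replace a contraction operator $T$ by a random operator $\hat T^n_k$ built from $n$ samples. For instance, to minimize $L=\frac1N\sum_{i=1}^NL_i$ over $\mathbb R^d$, stochastic gradient descent (SGD) draws independent uniform indices $I_{k,j}\in\{1,\dots,N\}$ and runs
$$\hat z^n_{k+1}=\hat T^n_k(\hat z^n_k),\qquad \hat T^n_k(x)=x-\frac\beta n\sum_{j=1}^n\nabla L_{I_{k,j}}(x).\tag{1.1}$$
Gupta, Chen, Pi and Tendolkar [1] study such chains with the stepsize $\beta$ fixed and the batch size $n$ as the parameter. They obtain a unique invariant distribution $\pi^n$ for each $n$, and show that the trajectories converge weakly to those of the exact algorithm as $n\to\infty$.

It is customary to picture $\pi^n$ as a small Gaussian cloud around the minimizer. However, $\hat T^n_k$ has only finitely many realizations, so $\pi^n$ is built in the same way as a Cantor measure. The central limit theorem describes it at the scale $n^{-1/2}$. It does not say whether $\pi^n$ lives on a set of volume zero.

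This leads to the question we address: *does a large but finite batch size make the invariant distribution smooth?* The answer is negative in the simplest example and for empirical value iteration. We show that it is positive for generic SGD. The smoothing comes from the variation of the Hessian across the data, a term that the usual Gaussian approximation discards.

### 1.1 Our Contribution

1. Under a rank condition at the minimizer, $\pi^n$ has a density in a Sobolev space for all $n\ge n_0$, and the chain has a spectral gap on $L^2$ (Theorem 4.2). The condition is open, involves no arithmetic, and is generic in logistic regression. The threshold $n_0$ does not depend on $N$.
2. The rescaled invariant distribution is within $O(n^{-1/2})$ of a Gaussian in total variation, with an expansion of every order (Theorem 5.1).
3. For nondegenerate quadratic losses with rational Hessians and stepsize, and for every $j$, the density is $C^j$ once $n$ is large. Under the rank condition, the expansion then holds uniformly, together with its derivatives (Theorem 6.2).

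### 1.2 Previous Work

The invariant distribution of SGD has mostly been studied as the stepsize tends to zero. See [3] for moment expansions and [4, 5, 6] for Gaussian approximation in Wasserstein distance. Convergence of the chain in total variation is proved in [7] when the noise has an absolutely continuous component, which excludes finite datasets. For finite datasets, [8] bounds the Hausdorff dimension of the invariant distribution from above, and [9] treats separable losses.

Absolute continuity for finitely many overlapping contractions is a classical problem [10]. Many results hold for almost every parameter [11, 12]. Results for specified systems include a criterion for self-similar measures under a separation hypothesis [13], smooth self-similar measures with contraction ratios near one [14], and specially constructed Furstenberg measures [15]. A sharp criterion for exponentially separated Furstenberg measures, giving an $L^1$ density, is announced in [16]. Theorem 4.2 concerns nonconformal and possibly nonlinear maps with a fixed contraction rate, and assumes no separation. To our knowledge, none of the three results above follows from earlier work.

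Several ideas in the proofs are borrowed. That transversality of directions compensates for overlaps is due to Tsujii [17]; see [18] for random surface diffeomorphisms. DeWitt and Dolgopyat [19] use pseudodifferential operators to obtain essential spectral gaps for random maps, and [20, 21] go beyond their volume preserving setting. The works [18–21] concern closed manifolds and maps with some expansion on average, whereas our maps contract every direction. Our splitting of an operator into an attracting and a repelling part follows Powers [22]. The proof of Theorem 6.2 uses conditioning on linear parts as in [12], resonant frequencies as in the Erdős–Kahane argument [10], and expansion on a lattice of frequencies in the spirit of [23].

### 1.3 Outline of the Paper

Section 2 sets up the problem and Section 3 gives examples. Sections 4, 5 and 6 state the main results, which are proved in Sections 7, 8 and 9. Section 10 lists what remains open.

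### 1.4 Notations

We write $|\cdot|$ for Euclidean and matrix norms, $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ and of operators on it, and $\|\cdot\|_s$ for the norm of the Sobolev space $H^s$. The space $L^2(E)$ consists of the functions vanishing outside $E$. The Fourier transform is $\mathcal Ff(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$. The distance from $y$ to the integers is $|y|_{\mathbb Z}$. For a diffeomorphism $S$, we set
$$S_*f=(f/|\det DS|)\circ S^{-1},\qquad \tilde S(x,\xi)=\big(S(x),DS(x)^{-\mathsf T}\xi\big).$$
The positive constants $c,C$ do not depend on $n$ and may change from line to line.

## 2. Problem Formulation

We make the following assumption throughout.

**Assumption 2.1.** The dimension is $d\ge2$. Each $L_i$ is smooth, with bounded derivatives of every order at least two. There are $0<\lambda\le M$ with $\lambda I\preceq\nabla^2L_i\preceq MI$, and $0<\beta<1/M$.

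Let $x^*$ be the minimizer of $L$, and put
$$T_i=\mathrm{id}-\beta\nabla L_i,\qquad T=\mathrm{id}-\beta\nabla L,\qquad \alpha=1-\beta\lambda,\qquad\kappa=1-\beta M.$$
Every realization $S$ of $\hat T=\hat T^n_k$ is a convex combination of the $T_i$. It is therefore a diffeomorphism of $\mathbb R^d$ with symmetric derivative satisfying $\kappa I\preceq DS\preceq\alpha I$. It maps the closed ball $\mathcal X$ with center $x^*$ and radius $\max_i|\nabla L_i(x^*)|/\lambda$ into itself. Hence $\pi^n$ exists, is unique, and is supported in $\mathcal X$ [1, 2]. Densities evolve under the operator
$$\mathcal Pf=\mathbb E[\hat T_*f].$$

### 2.1 Key Questions

With the dataset and the stepsize fixed, we ask three questions. Does $\pi^n$ have a density for all large $n$? Is its Gaussian approximation valid uniformly over Borel sets? Does the density become smoother as $n$ grows?

## 3. Motivating Examples

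### 3.1 Logistic and Ridge Regression

After absorbing the sign of the label into the feature $u_i$, the regularized logistic loss of [1] is
$$L_i(x)=\log(1+e^{-u_i\cdot x})+\tfrac\lambda2|x|^2.\tag{3.1}$$
The ridge loss with response $l_i$ is $L_i(x)=\frac12(u_i\cdot x-l_i)^2+\frac\lambda2|x|^2$. Both satisfy the conditions on the losses in Assumption 2.1.

### 3.2 Estimation of a Mean

Let $L_i(x)=\frac12|x-c_i|^2$, where $c_i$ ranges over $\{0,1\}^d$, and let $\beta=2/3$. Under $\pi^n$, each coordinate is the average of $n$ independent variables with the middle-thirds Cantor distribution. Its characteristic function takes the same nonzero value at all the points $2\pi n3^k$. Thus, $\pi^n$ has no density for any $n$.

### 3.3 Empirical Value Iteration

The other main example in [1] is
$$\hat T^n_k(v)(s)=\min_a\Big\{c(s,a)+\frac\alpha n\sum_{j=1}^nv(s'_{k,j}(s,a))\Big\}.$$
Here the state and action spaces are finite, $\alpha$ is the discount factor, and $s'_{k,j}(s,a)$ are sampled next states. Suppose there are at least two states, one of which, $s_0$, has positive transition probability from every pair $(s,a)$.

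Almost surely, at some step all the samples equal $s_0$. The operator at that step maps the whole space into a fixed line. Hence $\pi^n$ is carried by countably many Lipschitz images of a line, and is singular for every $n$.

### 3.4 Observations

The last two examples show that a central limit theorem cannot by itself yield a density. A large batch size is also needed in general. For every $k$, the support of $\pi^n$ in (1.1) is a union of $N^{nk}$ sets, each of diameter at most $C\alpha^k$ and mass at least $N^{-nk}$. So $\pi^n$ is singular if $N^n\alpha^d<1$.

Moreover, a $C^j$ density vanishes to order $j$ at a boundary point of its support, which forces $N^n\alpha^{d+j}\ge1$. In particular, no fixed $n$ gives a $C^\infty$ density.

## 4. Existence of a Density for Large $n$

Let $H_i=\nabla^2L_i(x^*)$ and $H=\nabla^2L(x^*)$.

**Assumption 4.1.** The largest eigenvalue of $H$ is simple, with unit eigenvector $e$. If $\Pi$ is the orthogonal projection onto $e^\perp$, then the vectors
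$$v_i=\big(\nabla L_i(x^*),\ \Pi H_ie\big),\qquad i=1,\dots,N,$$
span $\mathbb R^d\times e^\perp$.

The first component of $v_i$ describes how the $i$th sample moves the iterate. The second describes how it tilts the direction of largest curvature.

**Theorem 4.2.** *If Assumptions 2.1 and 4.1 hold, then there exist $n_0,s,c,C>0$ such that for every $n\ge n_0$, the distribution $\pi^n$ has a density $f_n\in H^s$, and*
$$\|\mathcal P^kf\|\le n^Ce^{-ck}\|f\|\quad\text{for all }k\ge0\text{ and }f\in L^2(\mathcal X)\text{ with }\textstyle\int f=0.\tag{4.1}$$
*The constants depend only on $d,\beta,\lambda,M$, bounds on $|\nabla L_i(x^*)|$ and on finitely many higher derivatives of the $L_i$, the gap between the two largest eigenvalues of $H$, and the least eigenvalue of $\frac1N\sum_iv_iv_i^{\mathsf T}$ on $\mathbb R^d\times e^\perp$.*

**Proof:** See Section 7. ∎

Since $n_0$ does not depend on $N$, the theorem covers batches much smaller than the dataset. It also shows that the mode of convergence depends on the initialization. From a deterministic point, the law of $\hat z^n_k$ is finitely supported and stays at total variation distance one from $\pi^n$. From a density in $L^2(\mathcal X)$, it converges to $\pi^n$ in total variation exponentially fast.

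**Lemma 4.3.** *Consider the logistic loss (3.1) with $N\ge2d$. Assumption 4.1 holds for all $(u_1,\dots,u_N)$ outside a closed Lebesgue null set.*

**Proof:** See Appendix A. ∎

## 5. Gaussian Approximation in Total Variation

Define
$$A=I-\beta H,\qquad\Sigma=\frac{\beta^2}N\sum_i\nabla L_i(x^*)\nabla L_i(x^*)^{\mathsf T},\qquad V=\sum_{k\ge0}A^k\Sigma A^k.$$
Let $\gamma$ be the density of $\mathcal N(0,V)$. Let $\varphi_n$ be the density of $\sqrt n(z-x^*)$ when $z\sim\pi^n$.

**Theorem 5.1.** *If Assumptions 2.1 and 4.1 hold, then there are polynomials $P_1,P_2,\dots$ such that for every $J\ge0$,*
$$\varphi_n=\gamma\Big(1+\sum_{j=1}^Jn^{-j/2}P_j\Big)+O\big(n^{-(J+1)/2}\big)\quad\text{in }L^1\text{ and in }L^2.\tag{5.1}$$

**Proof:** See Section 8. ∎

In particular, the total variation distance to $\mathcal N(0,V)$ equals $\frac1{2\sqrt n}\int|P_1|\gamma+O(1/n)$. By contrast, the noise of a single batch is at distance one from every nondegenerate Gaussian.

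## 6. Smoothness of the Density for Quadratic Losses

The exponent $s$ in Theorem 4.2 may be small. For quadratic losses, an arithmetic argument gives much more.

**Assumption 6.1.** The losses are $L_i(x)=\frac12x\cdot H_ix-c_i\cdot x$, up to constants, and:

1. The stepsize $\beta$ and the entries of the $H_i$ are rational.
2. The differences $H_i-H_j$ span the space of symmetric matrices.
3. No affine map sends $H_i$ to $c_i$ for all $i$.

The vectors $c_i$ need not be rational. In ridge regression, the third condition holds whenever a nonzero feature occurs with two different responses.

**Theorem 6.2.** *Suppose that Assumptions 2.1 and 6.1 hold. For every $j\in\mathbb N$, the distribution $\pi^n$ has a $C^j$ density for all sufficiently large $n$. If Assumption 4.1 also holds, then (5.1) holds in the norm of $C^j(\mathbb R^d)$.*

**Proof:** See Section 9. ∎

For a concrete case, take ridge regression with $\lambda=1$, $\beta=1/6$, and the features $(1,0),(2,0),(0,1),(1,1)$, each occurring with both responses $\pm1$. Assumptions 2.1 and 6.1 are immediate. Here $x^*=0$, the matrix $H$ is not diagonal, and $v_i=(\pm u_i,(u_i\cdot e)\Pi u_i)$. So Assumption 4.1 holds as well.

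## 7. Proof of Theorem 4.2

Over $O(\log n)$ steps, the chain squeezes a density into many thin, overlapping copies. Counting the overlaps bounds the $L^2$ norm of their average with only a logarithmic loss. At high frequencies we gain a power of $n$, because the copies covering a given point oscillate in different directions.

Take $x^*=0$ and $n$ large, and put $\ell=\log n$ and $r=\ell/\sqrt n$. Every realization $S$ satisfies $\|S_*f\|_s\le C\|f\|_s$ for $s=-1,0,1$. Hence a composition of $O(\ell)$ realizations has norm at most $n^C$ on these spaces. The proof has four steps.

*Step 1: Linearization.* Call $\hat T$ *good* if $|\hat T(0)|$, $|D\hat T(0)-A|$ and $|D^2\hat T(0)-D^2T(0)|$ are at most $r$. By Hoeffding's inequality, this fails with probability at most $Ce^{-c\ell^2}$.

Let $B$ be the closed ball of radius $2r/(1-\alpha)$ about $0$. Good maps send $B$ into $B$ and $2B$ into $2B$. For $x\in2B$, they satisfy
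$$\hat T(x)=Ax+\zeta+O(r^2),\qquad D\hat T(x)=D\hat T(0)+D^2T(0)[x]+O(r^2),\tag{7.1}$$
where $\zeta=\hat T(0)$.

Write $Ae=\sigma e$, and let $R$ be the restriction of $\sigma A^{-1}$ to $e^\perp$. Since $\sigma$ is the least eigenvalue of $A$ and is simple, $\rho:=|R|<1$. For $\theta\in e^\perp$ with $|\theta|=O(r)$, inverting the derivative in (7.1) gives
$$D\hat T(x)^{-1}(e+\theta)=\sigma^{-1}(1+O(r))(e+\theta'),\qquad\theta'=R\theta+Yx+b+O(r^2)\in e^\perp,\tag{7.2}$$
where $b=-A^{-1}\Pi D\hat T(0)e$ and $Yx=-A^{-1}\Pi D^2T(0)[x]e$.

Choose $C_1$ with $|Yx+b|\le C_1r$, and put $K=(C_1+1)/(1-\rho)$. For $j=1,2,3$, let $\Gamma_j$ be the cone of nonzero multiples of the vectors $e+\theta$ with $\theta\in e^\perp$ and $|\theta|\le jKr$. We call $\theta$ the *slope*. By (7.2), $D\hat T(x)^{-1}$ maps each $\Gamma_j$ into itself.

The pair $(\zeta,b)$ is an average of $n$ independent copies of a bounded, centered vector. Its covariance is nonsingular by Assumption 4.1. For any such average $w$ in $\mathbb R^q$, Esseen's concentration inequality [25] gives
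$$\sup_z\mathbb P\{|nw-z|\le1\}\le C\int_{|t|\le c}|\mathbb Ee^{it\cdot nw}|\,dt\le Cn^{-q/2}.$$
Covering by balls of radius $1/n$, we obtain
$$\mathbb P\{w\in E\}\le Cn^{q/2}\operatorname{vol}(E)\tag{7.3}$$
for every ellipsoid $E$ whose semiaxes are at least $1/n$.

*Step 2: Three probability bounds.* Fix $k=\lceil2\ell/\log(1/\rho)\rceil$, so that $(\det R)^k\le\rho^k\le n^{-2}$.

**Lemma 7.1.** *Let $g=\hat T_k\circ\dots\circ\hat T_1$ be a composition of independent copies of $\hat T$, and let $G$ be the event that all of them are good. For all $y\in\mathbb R^d$, $x\in2B$ and $\xi\ne0$,*

(a) $\mathbb P\{G,\ y\in g(2B)\}\le\ell^C(\det A)^k$,

(b) $\mathbb P\{G,\ (y,\xi)\in\tilde g(2B\times\Gamma_3)\}\le\ell^Cn^{-2}(\det A)^k$,

(c) $\mathbb P\{G,\ Dg(x)^{-\mathsf T}\xi\notin\Gamma_2\}\le C\ell^2n^{-1/2}$.

**Proof:** We begin with (b). In the coordinates $z=(x,\theta)$, a good map acts on $2B\times\Gamma_3$ by
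$$z\mapsto\mathbf Az+(\zeta,b)+O(r^2),\qquad\mathbf A=\begin{pmatrix}A&0\\Y&R\end{pmatrix}.$$
The spectral radius of $\mathbf A$ is less than one. Hence $m$ good maps send $z$ to
$$\mathbf A^mz+\sum_{j=1}^m\mathbf A^{m-j}(\zeta_j,b_j)+O(r^2).$$

Choose $c>0$ so that $|\mathbf A^{-m}|\le1/r$ for $m\le c\ell$, and take such an $m$. Condition on the first $m-1$ maps. If a given point lies in the image of $2B\times\Gamma_3$, then $(\zeta_m,b_m)$ lies in a fixed translate of the ellipsoid $\mathbf A^m\{|z|\le Cr\}$. Its semiaxes are at least $r^2\ge1/n$. By (7.3), the probability is at most $C\ell^{2d-1}(\det A\det R)^m$.

These bounds multiply under composition. Indeed, good maps send $\Omega=2B\times\Gamma_3$ into itself. So $z\in\tilde g''\tilde g'(\Omega)$ implies both $z\in\tilde g''(\Omega)$ and $(\tilde g'')^{-1}z\in\tilde g'(\Omega)$, and we may condition on $g''$. Splitting $k$ into a bounded number of blocks of length at most $c\ell$ proves (b). The same argument without the coordinate $\theta$ proves (a).

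For (c), we work on $G$ and take $|\xi|=1$. Let $x_0=x$, $x_j=\hat T_j(x_{j-1})$ and $D_j=D\hat T_j(x_{j-1})$. These matrices are symmetric, so $Dg(x)^{-\mathsf T}=D_k^{-1}\cdots D_1^{-1}$. The vectors
$$w_j=D_{j+1}^{-1}\cdots D_k^{-1}e,\qquad0\le j\le k,$$
lie in $\Gamma_1$. By (7.1) and (7.2), the slope of $w_0$ is
$$\vartheta=\sum_{j=1}^kR^{j-1}(b_j+Yx_{j-1})+O(r^2)=b_1+Y'\zeta_1+\vartheta'+O(r^2).$$
Here $Y'=\sum_{j=2}^kR^{j-1}YA^{j-2}$ is deterministic and bounded, and $\vartheta'$ depends only on $x$ and $\hat T_2,\dots,\hat T_k$.

Put $t=\xi\cdot(e+\vartheta)$. If $|\Pi\xi|<1/2$, then $|t|\ge1/2$. Otherwise, $\Pi\xi\cdot(b_1+Y'\zeta_1)$ is a linear form in $(\zeta_1,b_1)$ with norm between $1/2$ and $C$, and we apply (7.3) with $q=1$. In both cases,
$$\mathbb P\{G,\ |t|\le r^2\}\le C\sqrt n\,r^2=C\ell^2n^{-1/2}.$$

It remains to show that $|t|>r^2$ implies $Dg(x)^{-\mathsf T}\xi\in\Gamma_2$. Write $\xi=te+\xi_0$, so that $\xi_0\perp w_0$ and $|\xi_0|\le3$. Then $\xi_j=D_j^{-1}\cdots D_1^{-1}\xi_0$ is orthogonal to $w_j\in\Gamma_1$. This gives $|e\cdot\xi_j|\le Kr|\xi_j|$, and hence $|\xi_{j+1}|\le(\rho/\sigma+O(r))|\xi_j|$. Therefore $|\xi_k|\le C\sigma^{-k}n^{-2}$.

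On the other hand, $tDg(x)^{-\mathsf T}e$ lies in $\Gamma_1$ and has length at least $\sigma^{-k}r^2/2$. Adding $\xi_k$ changes its slope by $O(n^{-2}r^{-2})=o(r)$, so the sum lies in $\Gamma_2$. ∎

*Step 3: Contraction at high frequencies.* A *symbol* is a smooth real function $a(x,\xi)$ on $\mathbb R^d\times(\mathbb R^d\setminus\{0\})$, homogeneous of degree zero in $\xi$, with all derivatives bounded on $|\xi|=1$. Fix a smooth $\chi$ with values in $[0,1]$ that vanishes near $0$ and equals one for $|\xi|\ge1$. Set
$$\operatorname{Op}(a)f(x)=(2\pi)^{-d}\int e^{ix\cdot\xi}a(x,\xi)\chi(\xi)\mathcal Ff(\xi)\,d\xi.$$
We use the following standard facts. In them, $|a|_*$ is the $C^{m_0}$ norm of $a$ on $|\xi|=1$, for an integer $m_0$ depending only on $d$.

**Lemma 7.2.** *Let $a$ be a symbol and $S$ a realization of $\hat T$. Then:*

(i) $\|(\operatorname{Op}(a)^*-\operatorname{Op}(a))f\|\le C|a|_*\|f\|_{-1}$.

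(ii) $\|(\operatorname{Op}(a)^*\operatorname{Op}(a)-\operatorname{Op}(a^2))f\|\le C|a|_*^2\|f\|_{-1}$.

(iii) *If $a\ge0$, then* $\operatorname{Re}\langle\operatorname{Op}(a)f,f\rangle\le(\sup a)\|f\|^2+C|a|_*\|f\|\|f\|_{-1}$.

(iv) $\|(\operatorname{Op}(a)S_*-S_*\operatorname{Op}(a\circ\tilde S))f\|\le C|a|_*\|f\|_{-1}$.

**Proof:** These are the adjoint formula, the composition formula, the sharp Gårding inequality and the change of variables formula, combined with Sobolev continuity [26, Section 18.1].

To see that (iv) is global and uniform in $S$, write $S(x)-S(y)=W(x,y)(x-y)$, where $W\succeq\kappa I$ is the average of $DS$ over the segment from $y$ to $x$. Then $S_*^{-1}\operatorname{Op}(a)S_*$ has the amplitude
$$(a\chi)\big(S(x),W(x,y)^{-1}\xi\big)\,\frac{\det DS(x)}{\det W(x,y)}.$$
This amplitude obeys the order zero estimates uniformly in $S$. It equals $a\circ\tilde S$ when $y=x$ and $|\xi|\ge1$. An operator with such an amplitude differs from $\operatorname{Op}(a\circ\tilde S)$ by one of order $-1$, with bounds depending on finitely many of these estimates [27, Chapter 2]. ∎

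Let $\mathcal Qf=\mathbb E[1_{\{\hat T\text{ good}\}}\hat T_*f]$. The following is the main estimate.

**Lemma 7.3.** *For every $f\in L^2(B)$, we have $\|\mathcal Q^{2k}f\|\le n^{-1/5}\|f\|+n^C\|f\|_{-1}$.*

**Proof:** Let $g=g''\circ g'$, where $g'$ and $g''$ are independent compositions of $k$ maps. Write $\mathbb E_G$ for the expectation restricted to the event that all $2k$ maps are good. Put $u=\mathcal Q^{2k}f=\mathbb E_G[g_*f]$ and $\Delta=(\det A)^{2k}$.

We have $\|u\|\le n^C\|f\|$ and $\|u\|_{-1}\le n^C\|f\|_{-1}$. Let $\mathcal E$ stand for any quantity bounded by $n^C\|f\|\|f\|_{-1}$. For good maps, $\det Dg=(1+o(1))\Delta$ on $2B$, so
$$\|g_*v\|^2\le2\Delta^{-1}\|v\|^2\quad\text{for }v\in L^2(2B).\tag{7.4}$$

Choose cutoffs $h(x)$ and $\omega(\xi)$ with values in $[0,1]$ and $|h|_*,|\omega|_*\le n^C$. We require that $h=1$ on $B$ and $h=0$ off $2B$, and that $\omega=1$ on $\Gamma_2$ and $\omega=0$ off $\Gamma_3$. Define the symbols
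$$a_g(x,\xi)=h(x)\,\omega\big(Dg'(x)^{-\mathsf T}\xi\big),\qquad p_g=a_g\circ\tilde g^{-1},\qquad q_g=h-a_g.$$
Composition with one map $\tilde S^{\pm1}$ multiplies $|\cdot|_*$ by at most $C$. So all three symbols have norm at most $n^C$.

Since $f=hf$, we have $\|f-\operatorname{Op}(h)f\|\le C\|f\|_{-1}$. Applying Lemma 7.2(iv) to each of the $2k$ maps gives
$$g_*f=\operatorname{Op}(p_g)g_*f+g_*\operatorname{Op}(q_g)f+O(n^C\|f\|_{-1})\quad\text{in }L^2.$$
The function $\operatorname{Op}(q_g)f$ vanishes off $2B$. We take the inner product with $u$ and average. By Lemma 7.2(i), (7.4) and the Cauchy–Schwarz inequality,
$$\|u\|^2\le\sqrt{2/\Delta}\,\Big(\|f\|\sqrt{E_1}+\sqrt{E_2E_3}\Big)+\mathcal E,\tag{7.5}$$
where
$$E_1=\mathbb E_G\|\operatorname{Op}(p_g)u\|^2,\quad E_2=\mathbb E_G\|\operatorname{Op}(q_g)f\|^2,\quad E_3=\mathbb E_G\|1_{g(2B)}u\|^2.$$

If $p_g(y,\xi)\ne0$, then $(y,\xi)\in\tilde g''(2B\times\Gamma_3)$ and $(g'')^{-1}y\in g'(2B)$. Parts (b) and (a) of Lemma 7.1 therefore give $\mathbb E_Gp_g^2\le\ell^Cn^{-2}\Delta$ pointwise. Part (c) gives $\mathbb E_Gq_g^2\le\ell^Cn^{-1/2}$. We use Lemma 7.2(ii), and then apply Lemma 7.2(iii) to these two averaged symbols. This yields
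$$E_1\le\ell^Cn^{-2}\Delta\|u\|^2+\mathcal E,\qquad E_2\le\ell^Cn^{-1/2}\|f\|^2+\mathcal E.$$
Two applications of Lemma 7.1(a) give $E_3\le\ell^C\Delta\|u\|^2$. Substituting into (7.5), we find
$$\|u\|^2\le\ell^Cn^{-1/4}\|f\|\|u\|+n^C\|f\|^{3/2}\|f\|_{-1}^{1/2}.$$
Thus $\|u\|\le\ell^Cn^{-1/4}\|f\|+n^C\|f\|^{3/4}\|f\|_{-1}^{1/4}$, and Young's inequality completes the proof. ∎

*Step 4: The spectral gap.* Choose $k_0=O(\ell)$ with $\alpha^{k_0}\max\{1,\operatorname{diam}\mathcal X\}\le1/n$. Then $\mathcal Q^{k_0}$ maps $L^2(\mathcal X)$ into $L^2(B)$, with norm at most $n^{C_2}$ for some constant $C_2$. Fix an integer $m\ge5(C_2+2)$ and put $t=k_0+2km=O(\ell)$. Applying Lemma 7.3 $m$ times gives
$$\|\mathcal Q^tf\|\le n^{-2}\|f\|+n^{C_3}\|f\|_{-1}\quad\text{for }f\in L^2(\mathcal X).$$
The compositions containing a map that is not good contribute
$$\|\mathcal P^t-\mathcal Q^t\|\le Cte^{-c\ell^2}n^C\le n^{-2}.$$

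For $f\in L^2(\mathcal X)$ with $\int f=0$, let $|f|_W$ be the supremum of $|\int f\psi|$ over 1-Lipschitz functions $\psi$. Then $|f|_W\le C\|f\|$, $|\mathcal Pf|_W\le\alpha|f|_W$ and $|\mathcal Ff(\xi)|\le|\xi||f|_W$. Splitting the frequencies at $|\xi|=\Lambda$ gives
$$\|f\|_{-1}\le\Lambda^{-1}\|f\|+C\Lambda^{d/2}|f|_W.$$
With $\Lambda=n^{C_3+1}$, we obtain
$$\|\mathcal P^tf\|\le\tfrac2n\|f\|+n^C|f|_W,\qquad|\mathcal P^tf|_W\le\tfrac1n|f|_W.$$
Iteration yields $\|\mathcal P^{jt}f\|\le n^C(2/n)^j\|f\|$ for all $j$. Since $t=O(\log n)$, this proves (4.1).

Finally, let $f$ be a smooth probability density supported in $\mathcal X$. The terms of the series
$$f+\sum_{j\ge0}\mathcal P^j(\mathcal Pf-f)$$
decay like $e^{-cj}$ in $L^2$ and grow at most like $C^j$ in $H^1$. By interpolation, the series converges in $H^s$ whenever $C^se^{-c(1-s)}<1$. Its sum is $\lim_j\mathcal P^jf$, an invariant probability density. By uniqueness, it is the density of $\pi^n$. ∎

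## 8. Proof of Theorem 5.1

We construct an almost invariant function by the classical cumulant expansion [28], and then apply (4.1). Take $x^*=0$ and $\epsilon=n^{-1/2}$. Let $\mathcal P_n$ denote $\mathcal P$ in the variable $y=\sqrt n\,x$. Rescaling does not change $L^2$ operator norms.

*Step 1: Expansion of the operator.* Let $\mathcal G$ be the space of polynomial multiples of $\gamma$. For $\phi\in\mathcal G$,
$$\mathcal F(\mathcal P_n\phi)(\xi)=\int\phi(y)\,\Psi(\epsilon y,\epsilon\xi)^n\,dy,\qquad\Psi(x,\eta)=\frac1N\sum_ie^{-i\eta\cdot T_i(x)}.$$
The Taylor series of $\log\Psi$ at the origin begins with $-i\eta\cdot Ax-\frac12\eta\cdot\Sigma\eta$, and $\Psi(x,0)=1$. Hence, for $|y|,|\xi|\le n^{1/6}$,
$$\Psi(\epsilon y,\epsilon\xi)^n=e^{-i\xi\cdot Ay-\xi\cdot\Sigma\xi/2}\Big(\sum_{j=0}^J\epsilon^jp_j(y,\xi)+O\big(\epsilon^{J+1}(1+|y|+|\xi|)^{3J+3}\big)\Big).$$
Here the $p_j$ are polynomials, $p_0=1$, and $p_j(y,0)=0$ for $j\ge1$. Define operators $\mathcal P^{(j)}$ by
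$$\mathcal F(\mathcal P^{(j)}\phi)(\xi)=\int\phi(y)\,p_j(y,\xi)\,e^{-i\xi\cdot Ay-\xi\cdot\Sigma\xi/2}\,dy.$$
They preserve $\mathcal G$ because $AVA+\Sigma=V$. We claim that
$$\Big\|\mathcal P_n\phi-\sum_{j=0}^J\epsilon^j\mathcal P^{(j)}\phi\Big\|=O(\epsilon^{J+1}).\tag{8.1}$$

On the frequencies $|\xi|\le n^{1/6}$, this follows from the expansion, since $\Sigma$ is positive definite and $\phi$ has Gaussian tails. For the other frequencies, note that the rescaled maps and their inverses have derivatives of each positive order bounded uniformly in $n$. So $\mathcal P_n\phi$ is bounded in every $H^m$, and the frequencies $|\xi|>n^{1/6}$ contribute $O(n^{-m/6})$ for every $m$. This proves (8.1).

*Step 2: An almost invariant function.* Put $\phi_0=\gamma$ and solve, recursively in $\mathcal G$,
$$\phi_j-\mathcal P^{(0)}\phi_j=\sum_{i=1}^j\mathcal P^{(i)}\phi_{j-i},\qquad\int\phi_j=0.$$
To see that this is possible, write the Fourier transform of the right side as $Q\,\mathcal F\gamma$, where $Q$ is a polynomial with $Q(0)=0$. In this representation $\mathcal P^{(0)}$ acts by $Q\mapsto Q\circ A$. So the polynomial $\sum_{m\ge0}Q\circ A^m$ gives a solution.

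Let $P_j=\phi_j/\gamma$ and $\Phi=\sum_{j\le J}\epsilon^j\phi_j$. By (8.1), $\|\mathcal P_n\Phi-\Phi\|=O(\epsilon^{J+1})$.

*Step 3: Comparison.* Restrict $\Phi$ to $\sqrt n\,\mathcal X$ and normalize its integral to one. The result $\bar\Phi$ differs from $\Phi$ by $O(e^{-cn})$ in $L^1$ and $L^2$. By (4.1),
$$\varphi_n-\bar\Phi=\sum_{m\ge0}\mathcal P_n^m(\mathcal P_n\bar\Phi-\bar\Phi),\qquad\|\varphi_n-\bar\Phi\|=O(n^C\epsilon^{J+1}),$$
where $C$ does not depend on $J$. The $L^1$ norm is larger by a factor of at most $O(n^{d/4})$. Applying this with a sufficiently large order in place of $J$, and moving the extra terms into the remainder, proves (5.1). ∎

## 9. Proof of Theorem 6.2

The Fourier transform of $\pi^n$ is damped at each step unless the frequency is resonant. We show that a resonance can persist only near a lattice, on which the batch matrices act exactly. Reduction modulo primes then shows that their average has small norm there. In this section, constants may depend on the whole dataset.

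Write $\hat T(x)=\hat Ax+\hat c$, and let $n_i$ be the number of times the index $i$ occurs in the batch. Then
$$\hat A=\frac1n\sum_in_i(I-\beta H_i),\qquad\hat c=\frac\beta n\sum_in_ic_i.$$
Let $\psi(\xi,\hat A)=|\mathbb E[e^{-i\xi\cdot\hat c}\mid\hat A]|$, and define
$$\mathcal UF(\xi)=\mathbb E[F(\hat A\xi)],\qquad\mathcal VF(\xi)=\mathbb E[\psi(\xi,\hat A)F(\hat A\xi)].$$
On nonnegative functions, $0\le\mathcal V\le\mathcal U$. Invariance of $\pi^n$ gives
$$|\mathcal F\pi^n|\le\mathcal V|\mathcal F\pi^n|.\tag{9.1}$$

Put $C_0=\kappa^{-d/2}$, so that $\|\mathcal U\|\le C_0$. More generally, by the Cauchy–Schwarz inequality and a change of variables, an operator $F\mapsto\mathbb E[w(\xi,\hat A)F(\hat A\xi)]$ has norm at most $C_0\sqrt\delta$ if
$$\sup_\xi\mathbb E\,w(\xi,\hat A)^2\le\delta\qquad\text{or}\qquad\sup_\eta\mathbb E\,w(\hat A^{-1}\eta,\hat A)^2\le\delta.\tag{9.2}$$
Fix a small $\delta>0$ and take $n$ large. Constants other than $C_0$ may depend on $\delta$.

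*Step 1: Damping away from resonances.* By Assumption 6.1(3), there is a vector $\nu$ with $\sum\nu_i=0$, $\sum\nu_iH_i=0$ and
$$\tau:=\frac\beta{2\pi}\sum_i\nu_ic_i\ne0.$$
Since the $H_i$ are rational, we may take $\nu\in\mathbb Z^N$. We number the coordinates so that $\tau_1\ne0$.

Choose two strings of indices whose counts are the positive and negative parts of $\nu$. They have the same length $m$ and contribute equally to $\hat A$. Divide the batch into $\lfloor n/m\rfloor$ groups of length $m$ and a remainder. Condition on which groups equal one of the two strings, and on all the indices outside those groups. This determines $\hat A$. Each such group contributes an independent factor of modulus $|\cos(\pi\tau\cdot\xi/n)|$ to the characteristic function of $\hat c$. By Jensen's inequality,
$$\mathbb E\,\psi(\xi,\hat A)^2\le\big(1-2N^{-m}\sin^2(\pi\tau\cdot\xi/n)\big)^{\lfloor n/m\rfloor}.$$
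This is at most $\delta$ outside the set $\mathcal R_1=\{\xi:|\tau\cdot\xi/n|_{\mathbb Z}\le Cn^{-1/2}\}$.

*Step 2: Persistent resonances lie near a lattice.* For $j=1,2$, let
$$\mathcal R_{j+1}=\{\xi:\mathbb P\{\hat A\xi\in\mathcal R_j\}>\delta\}.$$
By (9.2), the operators $1_{\mathcal R_1^c}\mathcal V$ and $1_{\mathcal R_{j+1}^c}\mathcal U1_{\mathcal R_j}$ have norm at most $C_0\sqrt\delta$. Since
$$1_{\mathcal R_3^c}\mathcal V^3\le1_{\mathcal R_3^c}\mathcal U1_{\mathcal R_2}\mathcal U^2+\mathcal U1_{\mathcal R_2^c}\mathcal U1_{\mathcal R_1}\mathcal U+\mathcal U^21_{\mathcal R_1^c}\mathcal V,$$
we conclude that
$$\|1_{\mathcal R_3^c}\mathcal V^3\|\le3C_0^3\sqrt\delta.\tag{9.3}$$

To locate $\mathcal R_3$, we use a multinomial form of a lemma of Vinogradov; compare [24, Lemma 3.2].

**Lemma 9.1.** *There are $q\in\mathbb N$ and $C,\omega_0>0$, depending only on $\delta$ and $N$, with the following property for large $n$. If $\theta_1,\dots,\theta_N\in\mathbb R$, $0<\omega\le\omega_0$ and $\mathbb P\{|\sum_in_i\theta_i|_{\mathbb Z}\le\omega\}>\delta$, then $|q(\theta_i-\theta_j)|_{\mathbb Z}\le C\omega/\sqrt n$ for all $i,j$.*

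**Proof:** See Appendix B. ∎

For $w\in\mathbb R^d$, apply the lemma with $\theta_i=w\cdot(I-\beta H_i)\xi/n$. Let $E$ be any symmetric matrix with entries in $\{0,1\}$. A fixed nonzero integer multiple of $E$ is an integer combination of the matrices $\beta(H_i-H_j)$. After replacing $q$ by a multiple, we get
$$\mathbb P\{|w\cdot\hat A\xi|_{\mathbb Z}\le\omega\}>\delta\quad\Longrightarrow\quad|q\,w\cdot E\xi/n|_{\mathbb Z}\le C\omega/\sqrt n.$$

Let $e_j$ denote the standard basis vectors. Taking $w=\tau/n$ and $E=e_1e_1^{\mathsf T}$ shows that $|q\tau_1\xi_1/n^2|_{\mathbb Z}\le C/n$ on $\mathcal R_2$. Next take $w=q\tau_1e_1/n^2$, and for each $j$ a matrix $E$ with $Ee_1=e_j$. This gives
$$\mathcal R_3\subset\mathcal R:=\{\xi:\operatorname{dist}(\mu\xi,\mathbb Z^d)\le Cn^{-3/2}\},\qquad\mu=q^2\tau_1/n^3.$$

*Step 3: Expansion on the lattice.* For $\xi\in\mathcal R$, let $K(\xi)\in\mathbb Z^d$ be the point nearest to $\mu\xi$. The set $\mathcal R^*=\{\xi\in\mathcal R:K(\xi)\ne0\}$ contains every $\xi\in\mathcal R$ with $|\xi|\ge n^2$.

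**Lemma 9.2.** *For large $n$, we have $\|1_{\mathcal R^*}\mathcal U1_{\mathcal R}\|\le3C_0\sqrt\delta$.*

**Proof:** Choose $q_0\in\mathbb N$ such that the matrices $Z_i=q_0(I-\beta H_i)$ are integral, and let $Z=q_0n\hat A=\sum_in_iZ_i$.

Suppose that $\xi\in\mathcal R^*$ and $\hat A\xi\in\mathcal R$. The vector $\hat AK(\xi)-K(\hat A\xi)$ lies in $(q_0n)^{-1}\mathbb Z^d$ and has length $O(n^{-3/2})$, so it is zero. In particular, $\hat A\xi\in\mathcal R^*$. Let $v(\xi)$ be $K(\xi)$ divided by the greatest common divisor of its entries. Then
$$Z\,v(\xi)=t\,v(\hat A\xi)\quad\text{for some }t\in\mathbb N.\tag{9.4}$$

Let $\mathcal S$ be the set of primes in an interval $[p_0,p_1]$. For a primitive integer vector $v$, consider three events:

- $\Omega_0$: no $p\in\mathcal S$ divides $\det Z$.
- $\Omega_1(v)$: $Zv\equiv0$ modulo some $p\in\mathcal S$.
- $\Omega_2(v)$: modulo some $p\in\mathcal S$, there is $u\not\equiv0$ with $Zu\equiv0$ and $u\cdot v\equiv0$.

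When (9.4) holds, one of $\Omega_0$, $\Omega_1(v(\xi))$ and $\Omega_2(v(\hat A\xi))$ occurs. Indeed, let $p\in\mathcal S$ divide $\det Z$. If $p$ divides $t$, the second event occurs. Otherwise, $v(\hat A\xi)$ lies in the image of $Z$ modulo $p$. Since $Z$ is symmetric, this image is orthogonal to the kernel, and the third event occurs.

By (9.2), it now suffices to make each event have probability at most $\delta$, uniformly in $v$. Take $p_0$ larger than $2d$ and than the index of the lattice generated by the $Z_i-Z_j$ among the integral symmetric matrices. Modulo $\prod_{p\in\mathcal S}p$, the matrix $Z$ is then a random walk on the finite group of symmetric matrices, and the differences of its steps generate this group. Hence its law tends to the uniform law as $n\to\infty$.

Under the uniform law, different primes are independent, and $Zu$ is uniform in $\mathbb F_p^d$ for each $u\not\equiv0$. At most $2p^{d-2}$ lines in $\mathbb F_p^d$ are orthogonal to $v$. Thus $\Omega_1(v)$ and $\Omega_2(v)$ each have probability at most $2\sum_{p\ge p_0}p^{-2}$.

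Further, $\det Z$ is affine in the last diagonal entry. Its slope is a minor of degree $d-1$, which vanishes with probability at most $(d-1)/p\le1/2$. So $p$ divides $\det Z$ with probability at least $1/(2p)$, and $\Omega_0$ has probability at most $\prod_{p\in\mathcal S}(1-\frac1{2p})$.

Since $\sum_p1/p$ diverges, we finish by choosing $p_0$, then $p_1$, and then $n$ sufficiently large. ∎

*Step 4: Conclusion.* We have
$$1_{\{|\xi|\ge n^2\}}\mathcal V^4\le1_{\mathcal R^c}\mathcal V^3\mathcal U+\mathcal U1_{\mathcal R^c}\mathcal V^3+1_{\mathcal R^*}\mathcal U1_{\mathcal R}\mathcal U^3.$$
By (9.3) and Lemma 9.2, the left side has norm at most $9C_0^4\sqrt\delta$.

Fix $s>0$, and let $I(\Lambda)<\infty$ be the $L^2$ norm of $|\xi|^s\mathcal F\pi^n(\xi)$ over $|\xi|\le\Lambda$. We apply (9.1) four times and use $\kappa|\xi|\le|\hat A\xi|\le|\xi|$. This gives
$$I(\Lambda)\le I(n^2)+9C_0^4\kappa^{-4s}\sqrt\delta\,I(\Lambda).$$
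Choose $\delta$ so that the last coefficient is at most $1/2$, and let $\Lambda\to\infty$. For all large $n$, the distribution $\pi^n$ then has a density satisfying
$$\|f_n\|_s\le Cn^{2s+d}.\tag{9.5}$$
Taking $s>j+d/2$ proves the first assertion by Sobolev embedding.

Under Assumption 4.1, consider the remainder in (5.1) at an order $J'$. It is $O(n^{-(J'+1)/2})$ in $L^2$, and $O(n^{4s+d})$ in $H^{2s}$ by (9.5). By interpolation, it is $O(n^{2s+d/2-(J'+1)/4})$ in $H^s$. Taking $J'$ large in terms of $J$ and $s$ proves the second assertion. ∎

## 10. Conclusion

At a fixed stepsize, a finite batch size suffices to turn the discrete noise of generic SGD into an invariant density. That density obeys the Gaussian approximation in total variation, with corrections of every order. For rational least squares problems, it also becomes arbitrarily smooth as the batch size grows.

Three questions remain open. We do not know whether the smoothness tends to infinity under Assumption 4.1 alone. The threshold in Theorem 6.2 is not explicit and may exceed $N$, so the growth rate of the smoothness is undetermined. Finally, both proofs use several frequency directions and say nothing about $d=1$.

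## Appendix A. Proof of Lemma 4.3

Consider the stronger property that $H$ has simple spectrum and that the spanning condition holds for each of its eigenvectors. We show that this property is the nonvanishing of an analytic function of the features, and that it holds at one point.

Let $h_1,\dots,h_d$ be the eigenvalues of $H$, and put $Q_j=\prod_{l\ne j}(H-h_lI)$. If $h_j$ is simple, then $Q_j$ is a nonzero multiple of its eigenprojection. Otherwise, $Q_j=0$. Let $F_j$ be the sum of the squares of the minors of order $2d-1$ of the matrix with rows
$$\big(\nabla L_i(x^*),\ (H-h_jI)H_iQ_j\big)\in\mathbb R^{d+d^2}.$$
The property holds exactly when $F=\prod_jF_j\ne0$. Since $F$ is symmetric in the $h_j$, it is a polynomial in the entries of the $\nabla L_i(x^*)$ and $H_i$. By the implicit function theorem, $x^*$ is analytic in the features. So $F$ is real analytic on $\mathbb R^{Nd}$, and it suffices to find one point where $F\ne0$.

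Take $u_i=ta_i$ and let $t\to0$. Then $x^*=O(t)$ and, with $\bar a$ the mean of the $a_i$,
$$t^{-1}\nabla L_i(x^*)\to-\tfrac12(a_i-\bar a),\qquad t^{-2}(H_i-\lambda I)\to\tfrac14a_ia_i^{\mathsf T}.$$
The property is open and unchanged by these rescalings, so we need only verify it in the limit.

Let the $a_i$ be the rows of a matrix whose columns $a^{(1)},\dots,a^{(d)}$ are orthogonal with distinct nonzero lengths. The eigenvectors are then the standard basis vectors. The spanning condition for $e_j$ holds if the $2d$ vectors
$$\mathbf 1,\quad a^{(1)},\dots,a^{(d)},\quad a^{(j)}a^{(l)}\ \ (l\ne j)$$
are linearly independent in $\mathbb R^N$, where the products are entrywise.

This independence does not depend on the lengths of the columns. It is the nonvanishing of an analytic function on the connected manifold of orthonormal $d$-frames in $\mathbb R^N$, so we may check each $j$ separately. For this, take the rows $e_j$, $2e_j$ and $e_l\pm e_j$ for $l\ne j$, with all other rows zero. The columns are orthogonal. In a linear relation, the first two rows force the coefficients of $\mathbf 1$ and $a^{(j)}$ to vanish. The rows $e_l\pm e_j$ then force the others to vanish. ∎

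## Appendix B. Proof of Lemma 9.1

Fix $i\ne j$ and put $\theta=\theta_i-\theta_j$. Outside an event of probability $\delta/2$, we have $n_i+n_j\ge n/N$ and $|n_i-n/N|\le C\sqrt n$. Given the other counts, $n_i$ is binomial, with atoms at most $C/\sqrt n$ when $n_i+n_j\ge n/N$. Hence, for some $\theta_0$, at least $c\sqrt n$ integers $u$ in an interval of length $C\sqrt n$ satisfy $|u\theta+\theta_0|_{\mathbb Z}\le\omega$.

Two of these integers differ by some $q_1\le C$, so $\vartheta:=|q_1\theta|_{\mathbb Z}\le2\omega$. Suppose that $\vartheta>0$. On each residue class modulo $q_1$, the points $u\theta+\theta_0$ agree modulo one with an arithmetic progression of step $\pm\vartheta$. This progression meets at most $C\sqrt n\,\vartheta+2$ of the intervals $[l-\omega,l+\omega]$, $l\in\mathbb Z$. It meets each in at most $2\omega/\vartheta+1\le4\omega/\vartheta$ points. Therefore
$$c\sqrt n\le C\sqrt n\,\omega+C\omega/\vartheta.$$
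For $\omega_0$ small, this gives $\vartheta\le C\omega/\sqrt n$, which also holds if $\vartheta=0$. We take $q$ to be a common multiple of all the possible values of $q_1$. ∎
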